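\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\spara}[1]{\medskip\noindent{\bf #1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\title{Risk-Averse Matchings in Hypergraphs of Fixed Rank $k$:\\
A $(2/k-\eps)$-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an uncertain hypergraph, every hyperedge has an expected reward and a risk, such as the standard deviation of its reward. We consider the following question:

\begin{quotation}
\noindent How much of the approximation ratio for weighted hypergraph matching is lost when the total risk must stay below a given bound?
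\end{quotation}

\noindent Tsourakakis, Sekar, Lam and Yang turn a $c$-approximation for the unconstrained problem into a $\frac{c}{2+c}$-approximation under a risk bound, and Lagrangian relaxation gives $\frac{c}{1+c}-\eps$. For every fixed rank $k\ge3$, every fixed number of additive risk constraints and every fixed $\eps>0$, we give a deterministic polynomial-time $(\frac2k-\eps)$-approximation that violates none of the constraints. For $k=3$ and one constraint, this raises the Lagrangian guarantee of $\frac25-\eps$ to $\frac23-\eps$, the best ratio in the literature even when risk is ignored. Under the same assumptions, we also show that any $c$-approximation for unconstrained matching in rank $k+1$ yields a $(c-\eps)$-approximation under risk constraints in rank $k$. The degrees of our polynomials depend on the fixed parameters.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

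Choosing disjoint teams, or disjoint cycles in a kidney exchange, amounts to choosing a matching in a hypergraph. The value of a team or a cycle is usually unknown when the choice is made, and a matching of large expected value may be unreliable. Tsourakakis, Sekar, Lam and Yang~\cite{TSLY} therefore introduced the \emph{Bounded Risk Maximum Weighted Matching} problem (BR-MWM). It asks for a matching of maximum expected reward among those whose total risk is at most $B$. Their main theorem converts any $c$-approximation for maximum weight hypergraph matching into a $\frac{c}{2+c}$-approximation for BR-MWM.

Ordinary graphs admit an approximation scheme~\cite{BBGS}. For hypergraphs, the best guarantee we know of comes from the Lagrangian method of Kulik, Shachnai and Tamir~\cite{KST}. It gives $\frac{c}{1+c}-\eps$ for one risk bound and $\frac{c}{1+dc}-\eps$ for $d$ bounds. The loss is largest when hyperedges are small. With at most three nodes per hyperedge, it turns the recent ratio $\frac23-\eps$ of Wang, Yu and Yu~\cite{WYY} into $\frac25-\eps$.

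A small example shows why hypergraphs are harder. Lagrangian relaxation produces one matching that is too cautious and one that is too risky. In a graph the two differ by paths and cycles, so one can pass from the first to the second gradually. Now arrange nine nodes in a $3\times3$ grid, with the rows as safe hyperedges and the columns as risky ones. No matching contains both a row and a column. More generally, the conflicts between two matchings of triples can form any cubic bipartite graph. If that graph is an expander, every even mixture of the two loses a constant fraction of their size. This leads to our question:

\begin{quotation}
\noindent Can a hypergraph matching obey hard risk bounds and still have the guarantee of an algorithm that ignores risk?
\end{quotation}

Our contributions are the following. The \emph{rank} $k$ is the largest size of a hyperedge. Throughout, $k$, the number $d$ of risk bounds and the accuracy $\eps$ are constants.

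\spara{A direct algorithm.} Theorem~\ref{thm:main}, our main result, gives a deterministic $(\frac2k-\eps)$-approximation for every $k\ge3$ and every $d$. For $k=3$, a better constant would improve the best published ratio for weighted 3-set packing. Table~\ref{tab:ratios} compares the guarantees.

\spara{A black-box reduction.} Theorem~\ref{thm:blackbox} replaces $\frac{c}{2+c}$ by $c-\eps$, provided that the black box achieves ratio $c$ in rank $k+1$. This reduction is simple and stays close to known techniques. It is the better of our two results for large $k$. For $k=3$, a black box of ratio $\frac2{k+1}$ gives only $\frac12-\eps$.

\spara{Local search with soft quotas.} Both results start by replacing the risk bounds with quotas on classes of similar hyperedges. The direct algorithm then runs a local search in which the weight of a class is discounted as its quota fills up. A class is discounted only when we already hold nine tenths of its quota, and this surplus pays for the discount. No two matchings ever have to be mixed.

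\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
 & \multicolumn{4}{c}{one risk bound} & $d$ risk bounds\\
 & $k=3$ & $k=4$ & $k=5$ & rank $k$ & rank $k$\\
\midrule
Tsourakakis et al.~\cite{TSLY} & $1/4$ & $1/5$ & $1/6$ & $1/(k+1)$ & --\\
Kulik et al.~\cite{KST} & $2/5$ & $1/3$ & $2/7$ & $2/(k+2)$ & $2/(k+2d)$\\
Theorem~\ref{thm:main} & $2/3$ & $1/2$ & $2/5$ & $2/k$ & $2/k$\\
\bottomrule
\end{tabular}
\caption{\label{tab:ratios} Approximation ratios for BR-MWM, up to $\eps$. The first two rows use a black box with $c=2/k$. Better black boxes exist for large $k$; see Corollary~\ref{cor:large}.}
\end{table}

Our improvement concerns the ratio attainable in polynomial time. The polynomials have high degree, so the algorithms do not compete in speed with the greedy variant of~\cite{TSLY}, and we report no experiments.

\section{Related Work}
\label{sec:related}

\spara{Budgeted matching.} On graphs, BR-MWM is the budgeted matching problem. Berger et al.~\cite{BBGS} gave a polynomial-time approximation scheme, and Doron-Arad, Kulik and Shachnai~\cite{DKS} gave an efficient one. Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ} handle any fixed number of budgets. For hypergraphs, Cygan, Grandoni and Mastrolilli~\cite{CGM} obtain the ratio $\frac1{k+1+\eps}$ for the Hypermatching Assignment Problem, in which many clients have separate budgets. The method of~\cite{KST} applies to all downward-closed set systems. In that generality, its loss is known to be unavoidable for $c=1$ under the Small Set Expansion Hypothesis~\cite{DS}.

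\spara{Weighted set packing.} Without risk bounds, our problem is weighted $k$-set packing. Berman~\cite{Berman} reached $\frac2{k+1}-\eps$ by local search on squared weights. Improvements are due to Neuwohner~\cite{Neu} and to Thiery and Ward~\cite{TW}. Thiery~\cite{Thiery} analyzed exchanges of large constant size, which approach $1/\sqrt3$ for $k=3$ and, to our knowledge, $2/k$ for $k\ge4$. Tong and Xu~\cite{TX} added a second phase for $k=3$. Wang, Yu and Yu~\cite{WYY} combined such a phase with the exponent $12/7$ to reach $\frac23-\eps$. For large $k$, Hajiaghayi and Mittal~\cite{HM} and Hu et al.~\cite{Hu} obtain $(4-o(1))/k$, and show that the constant $4$ is optimal under standard assumptions. We claim no new ratio for the unconstrained problem.

\spara{Ideas that we borrow.} The closest work in technique is~\cite{WYY}. From it we take the exponent $12/7$, the two-phase design for $k=3$ (which goes back to~\cite{TX}), and the tree argument of Lemma~\ref{lem:transfer}, which we reprove for general $k$. Lemma~\ref{lem:charge} is a sharper form of their charging inequality, with a different proof. Our accounting for quotas needs the sharper constants. Lemma~\ref{lem:quota} uses the guessing technique of Chekuri and Khanna~\cite{CK}. It is close to a reduction of Gupta, Nagarajan and Ravi~\cite{GNR}, who approximate a knapsack constraint by polynomially many partition matroids. Our version puts all $d$ constraints into one partition, keeps them exactly, and makes every quota large.

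\section{Model and Proposed Method}
\label{sec:proposed}

\spara{Problem definition.} Let $H=(V,E)$ be a hypergraph with $m$ nonempty hyperedges, each of size at most $k$. We call them edges, and we allow parallel edges. Edge $e$ has expected reward $r_e$ and risks $\sigma^1_e,\dots,\sigma^d_e\ge0$. We are also given bounds $B_1,\dots,B_d\ge0$. All numbers are rational, and edges with $r_e\le0$ are discarded. A function on edges is extended to sets of edges by summation. The problem is
\[
\max\ r(M)\qquad\text{over matchings $M$ with}\quad \sigma^j(M)\le B_j\quad (j=1,\dots,d).
\]
Such matchings are \emph{feasible}, and $\OPT$ is the optimal value. The problem of~\cite{TSLY} is the case $d=1$, where $\sigma^1_e$ is either the standard deviation or the variance of the reward of $e$. With $d=2$ one can bound both. We use the name BR-MWM for every $d$.

\spara{From risk bounds to quotas.} A \emph{quota instance} consists of disjoint classes $E_1,\dots,E_t\subseteq E$, each with a weight $w_i>0$ and an integer quota $q_i$. We put $w_e=w_i$ for $e\in E_i$, and
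\[
W=\sum_i w_iq_i .
\]
Only edges in the classes may be used. A matching is \emph{admissible} if it has at most $q_i$ edges in each $E_i$. It is a \emph{witness} if it has exactly $q_i$ edges in each $E_i$.

\begin{lemma}
\label{lem:quota}
Fix integers $d,Q\ge1$ and a rational $\delta\in(0,1)$. In polynomial time one can list pairs $(F,I)$, where $F$ is a matching and $I$ is a quota instance whose edges share no node with $F$. Every listed instance has $Q\le q_i\le m$, $w_e\le r_e$ and $w_{\max}/w_{\min}\le 2m/\delta$. For at least one pair,
\begin{enumerate}
\item[(a)] $I$ has a witness;
\item[(b)] $F\cup M$ is feasible for every admissible matching $M$;
\item[(c)] $r(F)+W\ge(1-10\delta)\OPT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M^*$ be optimal, $K=(\lceil d/\delta^2\rceil+1)^d$ and $h=\lceil 2KQ/\delta^2\rceil$. We list every feasible matching of at most $h$ edges together with the empty instance. So assume $|M^*|>h$. Below, to guess an object means to try all of its polynomially many possible values.

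Guess the set $F$ of the $h$ edges of largest reward in $M^*$. The smallest reward $u$ in $F$ is at most $\OPT/h$. Since $r(F)\le\OPT\le m\,r(F)$, we can guess $Z\in[\OPT,2\OPT]$ among the numbers $2^l r(F)$ with $0\le l\le\lceil\log_2m\rceil$. Define
\[
s^j_e=\frac{\sigma^j_e}{B_j-\sigma^j(F)},\qquad \rho^j_e=\frac{s^j_e\,Z}{r_e},
\]
where $0/0=0$ and a positive number divided by $0$ is $\infty$. Then $s^j(M^*\setminus F)\le1$.

Keep the edges $e$ that share no node with $F$, satisfy $\delta Z/m\le r_e\le u$, and have $\rho^j_e\le d/\delta$ for all $j$. Let $M'$ be the set of kept edges of $M^*\setminus F$. The edges with $r_e<\delta Z/m$ have total reward at most $\delta Z$. An edge with $\rho^j_e>d/\delta$ has $r_e<\delta Zs^j_e/d$. Hence
\[
r(M')\ge r(M^*\setminus F)-2\delta Z .
\]
If no edge is kept, the empty instance therefore suffices.

Round each kept reward down to the nearest number $w_e$ of the form $u(1+\delta)^{-l}$ with integer $l\ge0$. Round each $\rho^j_e$ up to the nearest multiple $\hat\rho^j_e$ of $\delta$. Edges with equal rounded values form a class. Then $w_{\max}/w_{\min}\le2m/\delta$. At most $K$ classes share a weight, so there are $t=O(\log m)$ classes, and
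\begin{equation}
\label{eq:sumw}
\sum_i w_i\le \frac{2Ku}{\delta}\le\frac{\delta\,\OPT}{Q}.
\end{equation}
Let $o_i=|M'\cap E_i|$. Guess the integers
\[
\pi_i=\Big\lfloor\frac{t\,w_io_i}{(1+\delta)^2\,\delta Z}\Big\rfloor,
\qquad\text{and set}\qquad
q_i=\Big\lfloor\frac{\pi_i\,\delta Z}{t\,w_i}\Big\rfloor .
\]
As $\sum_i\pi_i\le t/\delta$, there are at most $2^{t+t/\delta}=m^{O(1)}$ guesses. Delete the classes with $q_i<Q$, and discard any guess with some $q_i>m$.

For the correct guess, $q_i\le o_i/(1+\delta)^2$. A subset of $M'$ is then a witness, which proves (a). For an admissible $M$ we compare with $M'$ class by class:
\[
s^j(M)\le(1+\delta)\sum_{e\in M}\frac{\hat\rho^j_ew_e}{Z}
\le\frac1{1+\delta}\sum_{e\in M'}\frac{(\rho^j_e+\delta)\,r_e}{Z}\le1 .
\]
This proves (b). Finally, $w_iq_i\ge w_io_i/(1+\delta)^2-\delta Z/t-w_i$, and deleting a class loses at most $(Q-1)w_i$. By~\eqref{eq:sumw},
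\[
W\ge\frac{r(M')}{(1+\delta)^3}-\delta Z-\delta\,\OPT\ge r(M^*\setminus F)-10\,\delta\,\OPT ,
\]
which proves (c).
\end{proof}

Suppose that a polynomial-time procedure finds an admissible $M$ with $w(M)\ge c'W$ on every listed instance that has a witness, where $0\le c'\le1$. Run it on the whole list and return the best feasible matching $F\cup M$. By Lemma~\ref{lem:quota}, the reward obtained is at least
\begin{equation}
\label{eq:wrap}
r(F)+c'W\ge(c'-10\delta)\,\OPT .
\end{equation}

\spara{Algorithm.} Let $k\ge3$, and assume that $\eps\in(0,\frac2k)$ is rational. We use the constants
\[
\delta=\frac{\eps}{21},\qquad T=\lceil\delta^{-2}\rceil,\qquad L=k^{2T},\qquad Q=20kLT,\qquad
\alpha=\begin{cases}12/7&\text{if }k=3,\\ 2&\text{if }k\ge4.\end{cases}
\]
We apply Lemma~\ref{lem:quota} and run Algorithm~\ref{alg:main} on each quota instance.

The \emph{first phase} maintains an admissible matching $A$, with $a_i=|A\cap E_i|$. Its potential is
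\[
\Phi(A)=\sum_i w_i^\alpha\sum_{j=1}^{a_i}\psi(j/q_i)^\alpha,
\qquad
\psi(x)=\begin{cases}1&\text{if }x\le9/10,\\ 10(1-x)&\text{if }9/10\le x\le1,\\ 0&\text{if }x\ge1.\end{cases}
\]
For a set $S$ of edges, $N(S)$ denotes the set of edges of $A$ that share a node with an edge of $S$. An \emph{exchange} takes a matching $S$ of at most $L$ edges and replaces $A$ by $(A\setminus N(S))\cup S$.

The \emph{second phase} is needed only for $k=3$. It keeps $A$ fixed and plans how to use the remaining room $\nu_i=q_i-a_i$. A \emph{bundle} is a matching of one, two or three edges. A \emph{plan} $\cD$ is a set of pairwise node-disjoint bundles, and $n_i$ is the number of its edges in $E_i$. Let $\chi_i(j)$ equal $1$ for $j\le\nu_i$, decrease linearly to $0$ at $j=\nu_i+\delta q_i$, and remain $0$ afterwards. The potential of a plan is
\[
\Psi(\cD)=\sum_i w_i\sum_{j=1}^{n_i}\chi_i(j)-\sum_{D\in\cD}w(N(D)).
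\]
A \emph{revision} either deletes one bundle, or adds one bundle after deleting the at most nine bundles that share a node with it.

\begin{algorithm}[ht]
\caption{\label{alg:main} Local search with soft quotas.}
\begin{algorithmic}[1]
\REQUIRE a quota instance from Lemma~\ref{lem:quota}
\STATE $A\leftarrow\emptyset$
\WHILE{some exchange increases $\Phi$ by more than $\delta^2w_{\min}^\alpha$}
\STATE apply it, then delete edges from each class with $a_i>q_i$ until $a_i=q_i$
\ENDWHILE
\STATE \textbf{if} $k\ge4$ \textbf{then return} $M=A$
\STATE $\cD\leftarrow\emptyset$
\WHILE{some revision increases $\Psi$ by more than $\delta w_{\min}$}
\STATE apply it
\STATE while some $n_i>2q_i$, remove an edge of $E_i$ from its bundle; drop empty bundles
\ENDWHILE
\STATE $M\leftarrow A\setminus\bigcup_{D\in\cD}N(D)$
\STATE for each $i$, add to $M$ any $\min\{n_i,\nu_i\}$ edges of $E_i$ that occur in $\cD$
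\RETURN $M$
\end{algorithmic}
\end{algorithm}

The deletions in line 3 leave $\Phi$ unchanged, and those in line 9 do not decrease $\Psi$. The output is always an admissible matching. We can now state our main result.

\begin{theorem}
\label{thm:main}
Fix $k\ge3$, $d\ge1$ and $\eps>0$. There is a deterministic polynomial-time algorithm that, given an instance of BR-MWM with rank at most $k$ and $d$ risk bounds, returns a feasible matching of expected reward at least $(\frac2k-\eps)\OPT$.
\end{theorem}

We bound the running time at the end of the proof. For the ratio, fix a quota instance with a witness $O$. By~\eqref{eq:wrap}, it is enough to show that
\begin{equation}
\label{eq:goal}
w(M)\ge\Big(\frac2k-11\delta\Big)W .
\end{equation}

\spara{What the first phase guarantees.} From now on $A$ is the matching at the end of the first phase. Let $\psi_i=\psi(a_i/q_i)$, and give each $e\in E_i$ the \emph{discounted weight} $v_e=\psi_iw_i$. Then
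\begin{equation}
\label{eq:split}
W=v(O)+\sum_i(1-\psi_i)w_iq_i,
\qquad\text{and}\qquad
a_i=\Big(1-\frac{\psi_i}{10}\Big)q_i\ \text{ whenever }\psi_i<1 .
\end{equation}

Form the bipartite graph between $O$ and $A$ that joins two edges if they share a node. An edge of $O\cap A$ appears once on each side. All degrees are at most $k$, and we write $N(\cdot)$ for neighborhoods on both sides. With $[x]_+=\max\{x,0\}$, define
\[
f_o=\big[v_o^\alpha-2\delta^2w_o^\alpha\big]_+\quad(o\in O),
\qquad
f_a=v_a^\alpha+\delta^2w_a^\alpha>0\quad(a\in A).
\]
We claim that
\begin{equation}
\label{eq:hall}
f(S)\le f(N(S))\qquad\text{for all }S\subseteq O\text{ with }|S|\le L .
\end{equation}
We may assume that $S$ is nonempty and that $f$ is positive on $S$. Perform the exchange for $S$ one edge at a time. Deleting or inserting $e\in E_i$ changes $\Phi$ by a term $w_i^\alpha\psi(j/q_i)^\alpha$ with $|j-a_i|\le kL$. The function $\psi^\alpha$ is $20$-Lipschitz and $20kL/Q\le\delta^2$, so this term is within $\delta^2w_e^\alpha$ of $v_e^\alpha$. The total change is at most $\delta^2w_{\min}^\alpha\le\delta^2\sum_{o\in S}w_o^\alpha$, and~\eqref{eq:hall} follows.

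The next lemma turns~\eqref{eq:hall} into local conditions. The construction is that of Wang, Yu and Yu~\cite{WYY}.

\begin{lemma}
\label{lem:transfer}
There are numbers $p_a\ge0$ for $a\in A$, and $x_{oa}\ge0$ for adjacent $o\in O$ and $a\in A$, such that $f_a=p_a+\sum_{o\in N(a)}x_{oa}$ and
\[
\Big(1-\frac1T\Big)f_o\le\sum_{b\in N(o)}(x_{ob}+p_b)-p_a\qquad\text{for all }o\in O,\ a\in N(o).
\]
\end{lemma}

\begin{proof}
Start with $x^0_{oa}=0$, and define
\[
p^\tau_a=f_a-\sum_{o\in N(a)}x^\tau_{oa},
\qquad
x^{\tau+1}_{oa}=\Big[f_o-\sum_{b\in N(o)\setminus\{a\}}(p^\tau_b+x^\tau_{ob})\Big]_+ .
\]
We first show that $p^\tau_a\ge0$ for $\tau\le T$. Build a tree whose root is a copy of $a$ at level $\tau$. A copy of $b\in A$ at level $l$ gets as children one copy of each $o\in N(b)$ with $x^l_{ob}>0$, except the $o$ of which its parent is a copy. Such a copy of $o$ gets as children one copy of each vertex of $N(o)\setminus\{b\}$, at level $l-1$. The tree has at most $k^{2\tau}\le L$ copies of vertices of $O$.

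Count $f$ positively on copies from $O$ and negatively on copies from $A$. By induction on $l$, the subtree of a level-$l$ copy of $b$ whose parent is a copy of $o$ sums to $-(p^l_b+x^l_{ob})$. In the same way, the whole tree sums to $-p^\tau_a$.

Let $\mu(\cdot)$ be the number of copies of a vertex. If $o$ and $b$ are adjacent, then every copy of $o$ is next to a copy of $b$, and every copy of $b$ is next to at most one copy of $o$. Hence $\mu(b)\ge\mu(o)$. Applying~\eqref{eq:hall} to the sets $S_j=\{o:\mu(o)\ge j\}$ gives
\[
\sum_o\mu(o)f_o=\sum_{j\ge1}f(S_j)\le\sum_{j\ge1}f(N(S_j))\le\sum_b\mu(b)f_b .
\]
So $p^\tau_a\ge0$. The recursion now shows that $x^T_{oa}\le f_o$.

Let $x$ and $p$ be the averages of $x^\tau$ and $p^\tau$ over $\tau=0,\dots,T-1$. Average the inequalities $f_o\le x^{\tau+1}_{oa}+\sum_{b\in N(o)\setminus\{a\}}(p^\tau_b+x^\tau_{ob})$ over the same range. The first term on the right averages to $x_{oa}+x^T_{oa}/T\le x_{oa}+f_o/T$, which proves the lemma.
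\end{proof}

Put $y_a=f_a^{1/\alpha}$ for $a\in A$ and $y_o=((1-1/T)f_o)^{1/\alpha}$ for $o\in O$. On both sides $|y_e^\alpha-v_e^\alpha|\le3\delta^2w_e^\alpha$. Since $1\le\alpha\le2$ and $3\delta^2\le1$, we get
\begin{equation}
\label{eq:close}
|y_e-v_e|\le2\delta w_e .
\end{equation}
We call an adjacent pair $(o,b)$ a \emph{contact} of $o$, with values $(X,P)=(x_{ob},p_b)$. Add dummy contacts with values $(0,0)$ until every $o$ has exactly $k$ contacts. For any numbering of the contacts of $o$ and any $\theta\in[0,1]$, Lemma~\ref{lem:transfer} gives
\begin{equation}
\label{eq:contact}
y_o^\alpha\le\big(X_1+(1-\theta)P_1\big)+\big(X_2+\theta P_2\big)+\sum_{j\ge3}(X_j+P_j).
\end{equation}
This also holds when $o$ has no neighbor, because then $f_o=0$ by~\eqref{eq:hall}.

\spara{$(\frac2k-\eps)$-approximation for rank $k\ge4$.} Here $\alpha=2$. Give each contact the value $z=\sqrt{kX+P}$, and number the contacts of $o$ so that $z_1\ge\dots\ge z_k$. With $\theta=1-1/k$, inequality~\eqref{eq:contact} yields
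\[
y_o\le\Big(\frac1k\,z_1^2+\Big(1-\frac1k\Big)z_2^2+\sum_{j\ge3}z_j^2\Big)^{1/2}.
\]
The right side is a norm of $(z_1,\dots,z_k)$. On the vector with $l$ ones followed by zeros, it equals $1/\sqrt k$ if $l=1$ and $\sqrt{l-1}$ if $l\ge2$. In both cases it is at most $l/2$. Every nonincreasing nonnegative vector is a nonnegative combination of these vectors, so $y_o\le\frac12\sum_jz_j$.

For each $a\in A$, the Cauchy--Schwarz inequality gives $\sum_{o\in N(a)}\sqrt{kx_{oa}+p_a}\le ky_a$. Therefore $y(O)\le\frac k2\,y(A)$. By~\eqref{eq:close} and $w(A)\le w(O)=W$, we obtain $v(A)\ge\frac2k\,v(O)-3\delta W$. Now~\eqref{eq:split} gives
\[
w(A)=v(A)+\sum_i(1-\psi_i)w_ia_i
\ge\frac2k\,v(O)+\frac9{10}\sum_i(1-\psi_i)w_iq_i-3\delta W
\ge\Big(\frac2k-3\delta\Big)W .
\]
This proves~\eqref{eq:goal} for $k\ge4$.

\spara{$(\frac23-\eps)$-approximation for rank three.} Now $\alpha=12/7$. The first phase alone is not enough, because one edge of $A$ may block three lighter edges of larger total weight. Lemma~\ref{lem:charge} bounds the shortfall by the gains of such small replacements. Lemma~\ref{lem:second} shows that the second phase collects a tenth of these gains within the quotas.

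The second phase pays for deleted edges at their full weight, although the first phase sees only their discounted weight. This is why we need the constants $\frac3{20}$ and $\frac{25}{24}$ below. The corresponding inequality of~\cite{WYY} has $\frac16$ and $1$.

\begin{lemma}
\label{lem:charge}
There are a set $A_0\subseteq A$ and pairwise disjoint nonempty sets $C_a\subseteq N(a)$, for $a\in A_0$, such that
\[
y(O)\le\frac32\,y(A)+\frac3{20}\sum_{a\in A_0}\Big(y(C_a)-y_a-\frac{25}{24}\sum_{o\in C_a}y\big(N(o)\setminus\{a\}\big)\Big).
\]
\end{lemma}

\begin{proof}
Call $b\in A$, and every contact with $b$, \emph{exhausted} if $p_b\le f_b/10$ and \emph{ordinary} otherwise. For a contact $(o,b)$, put $\bar x=x_{ob}/f_b$, $\bar p=p_b/f_b$ and
\[
\ell=\frac{5+21\bar x+7\bar p}{12},\qquad
\zeta=\begin{cases}\ell&\text{if $b$ is ordinary},\\ 0.9\,\ell&\text{if $b$ is exhausted},\end{cases}
\qquad z=\zeta\,y_b .
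\]
Dummy contacts have $z=0$. Over the at most three contacts with $b$, the values $\ell$ sum to at most $3$. Hence
\begin{equation}
\label{eq:budget}
\frac12\sum_{\text{all contacts}}z\ \le\ \frac32\,y(A)-\frac3{20}\sum_{b\text{ exhausted}}y_b .
\end{equation}

Suppose that $\beta>0$, $\gamma\ge0$ and $5\beta+7\gamma\le12\ell$. The weighted arithmetic--geometric mean inequality then gives $\gamma\le\beta^{-5/7}\ell^\alpha$. We may take $(\beta,\gamma)=(1,\,3\bar x+\bar p)$ for both kinds of contact, $(1.14,\,3\bar x)$ for an ordinary one, and $(0.86,\,3\bar x+2\bar p)$ for an exhausted one. Using $1.14^{-5/7}<0.911$, $0.86^{-5/7}<1.114$ and $0.9^{-\alpha}<1.198$, we find
\begin{align*}
\text{ordinary:}&\quad X+\tfrac13P\le\tfrac13z^\alpha, && X\le0.304\,z^\alpha;\\
\text{exhausted:}&\quad X+\tfrac13P\le0.4\,z^\alpha, && X+\tfrac23P\le0.445\,z^\alpha .
\end{align*}
In particular, every contact satisfies $X+\frac13P\le0.4z^\alpha$, $X+\frac23P\le\frac23z^\alpha$ and $X+P\le z^\alpha$.

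Fix $o\in O$ with at least one neighbor; the others have $y_o=0$. Number its contacts so that $z_1\ge z_2\ge z_3$. By homogeneity we may assume $z_1=1$. We will use $0.4^{5/7}<0.52$ and $0.2^{5/7}<0.32$, which give $0.4^\alpha<0.208$ and $0.2^\alpha<0.064$. In the first two cases we show that
\begin{equation}
\label{eq:plain}
y_o\le\tfrac12(z_1+z_2+z_3).
\end{equation}

\emph{Case 1: $z_2+z_3\ge0.4$.} Apply~\eqref{eq:contact} with $\theta=\frac23$ if the first contact is ordinary, and with $\theta=\frac13$ if it is exhausted. This bounds $y_o^\alpha$ by the first or the second expression in the table below. The $\alpha$-th root of each expression is convex in $(z_2,z_3)$. It therefore suffices to check~\eqref{eq:plain} at the four corners of the polygon $\{1\ge z_2\ge z_3\ge0,\ z_2+z_3\ge0.4\}$:
\[
\begin{array}{l|cccc}
(z_2,z_3)&(0.4,\,0)&(0.2,\,0.2)&(1,\,0)&(1,\,1)\\ \hline
\frac13+\frac23z_2^\alpha+z_3^\alpha&<0.473&<0.441&1&2\\[2pt]
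0.445+0.4z_2^\alpha+z_3^\alpha&<0.529&<0.535&0.845&1.845\\[2pt] \hline
((1+z_2+z_3)/2)^\alpha&>0.542&>0.542&1&>2.003
\end{array}
\]

\emph{Case 2: $z_2+z_3<0.4$ and the first contact is ordinary.} With $\theta=1$ we get $y_o^\alpha\le0.304+(z_2+z_3)^\alpha$. By convexity again, it suffices to check $z_2+z_3\in\{0,\,0.4\}$. Indeed $0.304<0.5^\alpha=0.3047\ldots$ and $0.304+0.208<0.542$.

\emph{Case 3: $z_2+z_3<0.4$ and the first contact $(o,a)$ is exhausted.} We put $o$ into $C_a$. With $\theta=\frac23$ we get $y_o^\alpha\le0.4+Y_2+Y_3$, where $Y_2=X_2+\frac23P_2$ and $Y_3=X_3+P_3$. Bound the concave function $x^{7/12}$ by its tangent at $0.4$. Since $0.4^{7/12}<0.586$, this gives
\begin{equation}
\label{eq:tangent}
0.85\,y_o\le\tfrac12+0.73\,(Y_2+Y_3).
\end{equation}
Suppose that contact $j\in\{2,3\}$ is not a dummy, and call it $(o,b)$. We claim that
\begin{equation}
\label{eq:side}
0.73\,Y_j\le\tfrac12z_j-\tfrac5{32}\,y_b .
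\end{equation}
Multiply both sides by $\zeta^{5/7}/y_b$. The left side becomes $0.73\,z_2^{5/7}(\bar x+\frac23\bar p)$ or $0.73\,z_3^{5/7}(\bar x+\bar p)$. As $z_2\le0.4$ and $z_3\le0.2$, it is at most $0.38\,\bar x+0.254\,\bar p$.

The right side becomes $G(\zeta)=\frac12\zeta^{12/7}-\frac5{32}\zeta^{5/7}$. This function is convex, with $G(0.52)=0.0650\ldots$ and $G'(0.52)=0.4027\ldots$. Hence $G(\zeta)\ge0.402\,\zeta-0.145$ for all $\zeta>0$. Substituting the definition of $\zeta$,
\[
G(\zeta)\ge
\begin{cases}
0.022+0.70\,\bar x+0.234\,\bar p&\text{if $b$ is ordinary, where }\bar p\le1,\\
0.005+0.63\,\bar x+0.211\,\bar p&\text{if $b$ is exhausted, where }\bar p\le0.1 .
\end{cases}
\]
Both bounds are at least $0.38\,\bar x+0.254\,\bar p$, which proves~\eqref{eq:side}. Since $\frac5{32}=\frac3{20}\cdot\frac{25}{24}$, inequalities~\eqref{eq:tangent} and~\eqref{eq:side} give
\begin{equation}
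\label{eq:bonus}
y_o\le\frac12(z_1+z_2+z_3)+\frac3{20}\Big(y_o-\frac{25}{24}\,y\big(N(o)\setminus\{a\}\big)\Big).
\end{equation}

Let $A_0$ consist of the $a$ with $C_a\ne\emptyset$. All of them are exhausted. Summing~\eqref{eq:plain} or~\eqref{eq:bonus} over $O$ and applying~\eqref{eq:budget} proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:second}
For every plan $\cC$ whose edges belong to $O$, the output $M$ satisfies
\[
w(M)\ge w(A)+\frac1{10}\sum_{C\in\cC}\big(v(C)-w(N(C))\big)-6\delta W .
\]
\end{lemma}

\begin{proof}
Let $\cD$ be the final plan, and write $\chi_i$ for $\chi_i(n_i)$. For a bundle $D$, define
\[
g(D)=\sum_i\chi_iw_i\,|D\cap E_i|-w(N(D)).
\]
A revision deletes at most $27$ edges and inserts at most three. Each term $\chi_i(j)$ that it affects is therefore within $27/(\delta Q)\le\delta$ of $\chi_i$. No revision gains more than $\delta w_{\min}$, so
\[
g(D)+2\delta w(D)\ge0\quad(D\in\cD),
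\qquad
g(C)-2\delta w(C)\le\sum_{D}\big(g(D)+2\delta w(D)\big)\quad(C\in\cC),
\]
where the last sum ranges over the $D\in\cD$ that share a node with $C$. Each $D$ has at most nine nodes, so it occurs for at most nine bundles $C$. The summands are nonnegative, so we may replace nine by ten. The edges of $\cC$ weigh at most $W$, and those of $\cD$ at most $2W$. Hence
\begin{equation}
\label{eq:tenth}
g(\cD)\ge\frac1{10}\,g(\cC)-5\delta W .
\end{equation}
Next, $\chi_i\ge\psi_i-(1-\chi_i)\psi_i$, and $\cC$ has at most $q_i$ edges in $E_i$. Therefore
\begin{equation}
\label{eq:price}
g(\cC)\ge\sum_{C\in\cC}\big(v(C)-w(N(C))\big)-\sum_i(1-\chi_i)\psi_iw_iq_i .
\end{equation}
Finally,
\[
\min\{n_i,\nu_i\}\ge\chi_in_i+(1-\chi_i)\nu_i-\delta q_i .
\]
For $n_i\le\nu_i$ this holds because $\chi_i=1$, and for $n_i>\nu_i$ because $\chi_i\cdot(n_i-\nu_i)\le\delta q_i$. The definition of $\psi$ also gives $\nu_i\ge\psi_iq_i/10$. Thus
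\begin{align*}
w(M)&\ge w(A)+\sum_iw_i\min\{n_i,\nu_i\}-\sum_{D\in\cD}w(N(D))\\
&\ge w(A)+g(\cD)+\frac1{10}\sum_i(1-\chi_i)\psi_iw_iq_i-\delta W .
\end{align*}
Substituting~\eqref{eq:tenth} and~\eqref{eq:price} cancels the last sum and proves the lemma.
\end{proof}

We now prove~\eqref{eq:goal} for $k=3$. Take $A_0$ and the sets $C_a$ from Lemma~\ref{lem:charge}. These sets form a plan. For $b\in A$, let $\iota_b=1$ if $b\in A_0$ and $\iota_b=0$ otherwise. Let $\kappa_b$ be the number of neighbors of $b$ that lie in a set $C_a$ with $a\ne b$. The sets $C_a$ are disjoint and nonempty, so $\iota_b+\kappa_b\le3$. Lemma~\ref{lem:charge} with~\eqref{eq:close}, and Lemma~\ref{lem:second}, give respectively
\begin{align*}
\frac23\,v(O)&\le v(A)+\frac1{10}\sum_{a\in A_0}v(C_a)-\frac1{10}\sum_{b\in A}\Big(\iota_b+\frac{25}{24}\kappa_b\Big)v_b+5\delta W,\\
w(M)&\ge w(A)+\frac1{10}\sum_{a\in A_0}v(C_a)-\frac1{10}\sum_{b\in A}(\iota_b+\kappa_b)\,w_b-6\delta W .
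\end{align*}
Write $\psi_b=v_b/w_b\in[0,1]$. Subtracting the first inequality from the second,
\begin{equation}
\label{eq:final}
w(M)\ge\frac23\,v(O)+\sum_{b\in A}w_b\Delta_b-11\delta W,
\qquad
\Delta_b=(1-\psi_b)\Big(1-\frac{\iota_b+\kappa_b}{10}\Big)+\frac{\kappa_b\psi_b}{240}.
\end{equation}
We claim that
\[
\Delta_b\ge\frac23\cdot\frac{1-\psi_b}{1-\psi_b/10}.
\]
If $\iota_b+\kappa_b\le2$, this follows from $\frac45>\frac23\cdot\frac{10}9$. Otherwise $\iota_b+\kappa_b=3$ and $\kappa_b\ge2$. Since $1/(1-\psi_b/10)\le1+\psi_b/9$, the left side minus the right side is then at least
\[
(1-\psi_b)\Big(\frac1{30}-\frac{2\psi_b}{27}\Big)+\frac{\psi_b}{120}
=\frac{80\psi_b^2-107\psi_b+36}{1080}.
\]
This is positive, because $107^2<4\cdot80\cdot36$. The claim follows.

By the second part of~\eqref{eq:split}, the claim gives $\sum_{b\in A}w_b\Delta_b\ge\frac23\sum_i(1-\psi_i)w_iq_i$. By the first part of~\eqref{eq:split}, inequality~\eqref{eq:final} now becomes $w(M)\ge(\frac23-11\delta)W$. This is~\eqref{eq:goal}.

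\medskip
\noindent\emph{Running time.} Both potentials start at zero, and $\Phi\le m\,w_{\max}^\alpha$ and $\Psi\le m\,w_{\max}$. As $w_{\max}/w_{\min}\le2m/\delta$, each loop has $O(m^3)$ iterations, whether or not a witness exists. An iteration examines $m^{O(L)}$ exchanges or $O(m^3)$ revisions.

For $\alpha=12/7$, the changes of $\Phi$ may be irrational. We compute them to within a quarter of the threshold in line 2, and accept an exchange if its computed gain exceeds half of that threshold. Every accepted exchange then gains at least a quarter of the threshold. At termination no exchange gains more than the threshold, which is all that the analysis uses. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\spara{$(c-\eps)$-approximation from a black box of rank $k+1$.} Lemma~\ref{lem:quota} also gives a reduction that does not look inside the matching algorithm.

\begin{theorem}
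\label{thm:blackbox}
Fix $k$, $d$ and $\eps>0$. Suppose that maximum weight matching in hypergraphs of rank at most $k+1$ has a polynomial-time $c$-approximation. Then BR-MWM with rank at most $k$ and $d$ risk bounds has a polynomial-time $(c-\eps)$-approximation.
\end{theorem}

\begin{proof}
Assume that $\eps<1$ is rational, and apply Lemma~\ref{lem:quota} with $Q=1$ and $\delta=\eps/10$. In each quota instance, create $q_i$ new nodes for class $E_i$. Replace every $e\in E_i$ by $q_i$ edges of weight $w_i$, each consisting of $e$ and one of these nodes. The new hypergraph has rank at most $k+1$ and at most $m^2$ edges. Removing the new nodes turns any of its matchings into an admissible matching of the same weight. Conversely, a witness extends to a matching of weight $W$. So the black box finds an admissible matching of weight at least $cW$ whenever a witness exists, and~\eqref{eq:wrap} applies.
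\end{proof}

Hu et al.~\cite[Theorem 2]{Hu} prove that for every fixed $\gamma>0$ there is a constant $L_\gamma$ such that weighted $k$-set packing has a deterministic polynomial-time $1/((\frac14+\gamma)k+L_\gamma)$-approximation for every $k$. Using it as the black box gives the following.

\begin{corollary}
\label{cor:large}
For fixed $k$, $d$ and $\gamma,\eps>0$, BR-MWM with rank at most $k$ and $d$ risk bounds has a deterministic polynomial-time algorithm with ratio $1/((\frac14+\gamma)(k+1)+L_\gamma)-\eps$.
\end{corollary}

Here all the risk bounds together add $\frac14+\gamma$ to the denominator, whereas the method of~\cite{KST} adds $d$. The leading term in $k$ is the same for both.

\spara{Remark.} In the Hypermatching Assignment Problem~\cite{CGM}, each chosen edge is given to one client, and each client has its own profits, costs and budget. With $d$ clients, this is BR-MWM with $d$ risk bounds: take one parallel copy of each edge per client, and let risk $j$ record the cost to client $j$. For a fixed number of clients and fixed $k\ge3$, Theorem~\ref{thm:main} therefore improves the ratio from $\frac1{k+1+\eps}$ to $\frac2k-\eps$.

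\section{Conclusion}
\label{sec:concl}

For every fixed rank $k\ge3$, the ratio $\frac2k-\eps$ can be achieved under any fixed number of hard additive risk bounds. For rank three, this equals the best published ratio without risk. For an arbitrary matching algorithm, the same bounds cost at most one unit of rank and an additive $\eps$.

Two questions remain. We do not know whether Theorem~\ref{thm:blackbox} holds with a black box of rank $k$. We also do not know whether, for a single risk bound, the guarantee of Theorem~\ref{thm:main} can be achieved in nearly linear time, as large uncertain databases would require.

\end{document}
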